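# Optimally Sparse CUR Matrix Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CUR decomposition approximates a matrix $A$ by a sum of $\mathrm{nnz}(U)$ terms, each a multiple of one column of $A$ times one row of $A$. We ask how many terms are needed for $\|A-CUR\|_F^2\le(1+\varepsilon)\|A-A_k\|_F^2$. In the worst case the answer is $(\frac14+O(\sqrt\varepsilon))k^2/\varepsilon^2$. If $\|A-A_k\|_F^2=O(k\sigma_k^2)$, it drops to $\Theta(k^2/\varepsilon)$, but the saving must be paid for in the rank of $U$. Rank $k$ still requires $\Omega(k^2/\varepsilon^2)$ terms, while for each fixed integer $L$, rank $Lk$ allows $O(k^2/\varepsilon^{1+1/L})$ terms. These exponents are optimal, and intermediate ranks do not improve them: the exponent of $1/\varepsilon$ at rank $\rho$ is exactly $1+1/\lfloor\rho/k\rfloor$.

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $1\le k<\mathrm{rank}(A)$. Write $A_k=U_k\Sigma_kV_k^T$ for its truncated SVD, and put
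$$E=A-A_k,\qquad \tau=\|E\|_F .$$
A CUR decomposition approximates $A$ by $CUR$, where $C$ consists of $c$ columns of $A$ and $R$ of $r$ rows. Boutsidis and Woodruff [3] showed that squared error $(1+\varepsilon)\tau^2$ is attainable with $c,r=O(k/\varepsilon)$ and $\mathrm{rank}(U)=k$. All three parameters are optimal up to constant factors.

The core $U$ has another natural measure of size. Since
$$CUR=\sum_{i,j}U_{ij}\,C_{:,i}R_{j,:},$$
its number of nonzero entries, $\mathrm{nnz}(U)$, counts the column–row products used to explain $A$. The bounds on $c$ and $r$ only place this number between $\Omega(k/\varepsilon)$ and $O(k^2/\varepsilon^2)$. We will see that it is governed by the *noise ratio*
$$\theta(A)=\frac{\tau^2}{k\sigma_k^2}.$$

**Definition 1.1 (The sparse CUR problem).** Let $0<\varepsilon<1$, $0<\theta\le\infty$ and $\rho\in\{k,k+1,\dots,\infty\}$. Define $N_\rho(k,\varepsilon,\theta)$ as the least $N$ such that every real matrix $A$ with $\mathrm{rank}(A)>k$ and $\theta(A)\le\theta$ has a CUR decomposition with $\mathrm{rank}(U)\le\rho$, $\mathrm{nnz}(U)\le N$, and
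$$\|A-CUR\|_F^2\le(1+\varepsilon)\|A-A_k\|_F^2. \tag{1}$$
No restriction is placed on $c$ or $r$.

We address three questions.

1. **Sparsest CUR:** How many products does an arbitrary matrix require?
2. **Low-noise CUR:** Do fewer suffice when the top $k$ singular values stand out from the tail?
3. **Sparse and low-rank CUR:** Can $\mathrm{nnz}(U)$ and $\mathrm{rank}(U)$ be optimal together, and if not, what is the trade-off?

### 1.1. Outline

Subsection 1.2 states the results, and Subsection 1.3 describes the ideas and a proto-algorithm. Section 2 discusses earlier work. Sections 3 and 4 contain known and new tools, respectively. Sections 5 and 6 give instances of the proto-algorithm, and Section 7 proves the lower bounds.

### 1.2. Summary of contributions

Throughout, $\vartheta=\min\{\theta,1/\varepsilon\}$. The first theorem answers Questions 1 and 2, including the leading constant in the worst case.

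**Theorem 1.2** (from Theorems 5.1 and 7.1). *For all $k,\varepsilon,\theta$,*
$$(1+\varepsilon)^2\,\frac{k^2}{4\varepsilon^2}\ \le\ N_\infty(k,\varepsilon,\infty)\ \le\ (1+\varepsilon)(1+8\sqrt\varepsilon)^2\,\frac{k^2}{4\varepsilon^2},$$
$$\frac{k^2(1+\vartheta)}{4\varepsilon}\ \le\ N_\infty(k,\varepsilon,\theta)\ \le\ \frac{72k^2(1+\vartheta)}{\varepsilon}.$$

Thus the dense core of [3] has the optimal order of nonzeros for arbitrary matrices. For bounded $\theta$, a factor $1/\varepsilon$ can be saved. The second theorem determines how much of this saving is available at each rank. For an integer $L\ge1$, let
$$\Phi_L=\frac{k^2}{\varepsilon}\Bigl(1+\vartheta^{1-1/L}\varepsilon^{-1/L}\Bigr),\qquad
\Lambda=\begin{cases}1,&L=1,\\ \min\{k,\ln(e/\varepsilon)\},&L\ge2.\end{cases}$$

**Theorem 1.3** (from Theorems 6.1 and 7.2). *Let $0<\eta\le1$ and $Lk\le\rho\le(L+1-\eta)k$. There is $\kappa>0$, depending only on $L$ and $\eta$, such that*
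$$\kappa\,\Phi_L/\Lambda\ \le\ N_\rho(k,\varepsilon,\theta)\ \le\ 128L^2\,\Phi_L .$$
*The upper bound is attained with $c,r\le9L^{3/2}k/\varepsilon$.*

For example, rank $1.99k$ requires $\Omega(k^2/\varepsilon^2)$ nonzeros however small the noise ratio is. Rank $2k$ requires only $O(k^2/\varepsilon^{3/2})$ when $\theta\le1$, and only $O(k^2/\varepsilon)$ when $\theta\le\varepsilon$. Taking $\eta=1/k$ covers every rank and gives the following.

**Corollary 1.4.** *Fix integers $\rho\ge k\ge1$ and $0<\theta<\infty$. As $\varepsilon\to0$,*
$$N_\rho(k,\varepsilon,\theta)=\Theta\bigl(\varepsilon^{-1-1/\lfloor\rho/k\rfloor}\bigr).$$

When $L\ge2$ and both $k$ and $1/\varepsilon$ grow, our bounds differ by the factor $\Lambda\le\ln(e/\varepsilon)$. We do not know whether it can be removed. All upper bounds come from randomized polynomial-time algorithms that start from an SVD.

### 1.3. Overview of techniques

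It is convenient to write $CUR=ASA$, where $S\in\mathbb R^{n\times m}$ is $U$ padded with zeros. Merging repeated columns or rows increases neither rank nor number of nonzeros, so Definition 1.1 may be read as a statement about $S$.

**Upper bounds.** We replace $V_k$ by a random matrix $X$ with about $k+p$ nonzero rows. It satisfies $V_k^TX=I$ exactly, and its error $EX$ has mean zero and variance of order $1/p$. We replace $U_k$ by a similar matrix $Y$ with parameter $q$. The core $X\Sigma_k^{-1}Y^T$ then makes three relative errors:
$$k/p,\qquad k/q,\qquad \theta k^2/(pq).$$
The first two force a single block to have $k^2/\varepsilon^2$ entries. They can be reduced by averaging independent blocks, or cancelled by a telescoping sum of long, thin blocks. Both are instances of the following scheme.

> **Algorithm 1. A proto-algorithm for sparse CUR.**
>
> **Input:** $A,k,\varepsilon$; a matrix $\Gamma=(\gamma_{ij})$ whose entries sum to $1$; positive integers $p_i,q_j$; a matrix $D=\mathrm{diag}(d_1,\dots,d_k)$ with $0\le d_a\le1/\sigma_a$.
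>
> 1. Draw $X_i=\mathit{SparseFactor}(A,k,p_i)$ and $Y_j=\mathit{SparseFactor}(A^T,k,q_j)$, all independently (Lemma 4.1).
> 2. Form $S=\sum_{i,j}\gamma_{ij}X_iDY_j^T$.
> 3. If $\|A-ASA\|_F^2>(1+\varepsilon)\tau^2$, return to step 1. Otherwise, delete the zero rows and columns of $S$ to obtain $U$, and return it with the corresponding $C$ and $R$.

**Lower bounds.** For unrestricted rank, we choose singular vectors so that all entries of $V_kU_k^T$ have the same magnitude. A sparse core must then have large entries, which amplify the tail of $A$.

For restricted rank, we list a basis of the columns of $S$ greedily by sparsity. If $S$ is accurate and has few nonzeros, the support sizes in this list must start small and end large. We show that they can grow only by a limited factor over each stretch of nearly $k$ basis vectors. The number of stretches produces the floor in $\lfloor\rho/k\rfloor$.

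## 2. Related work

Drineas, Mahoney and Muthukrishnan [6] gave the first relative-error CUR decomposition. Wang and Zhang [20] reduced its size, building on the column selection results of [2]. The optimal orders of $c$, $r$ and $\mathrm{rank}(U)$ are due to [3], and Song, Woodruff and Zhong [17] improved the running time. See [7] for a recent survey. We know of no earlier work on the optimal $\mathrm{nnz}(U)$ under (1). For the earlier results, Table 1 lists the bound $cr$.

| Reference | Noise ratio | $\mathrm{rank}(U)$ | $\mathrm{nnz}(U)$ |
|---|---|---|---|
| [6] | any | $\tilde O(k/\varepsilon^2)$ | $\tilde O(k^2/\varepsilon^6)$ |
| [20] | any | $O(k/\varepsilon)$ | $O(k^2/\varepsilon^3)$ |
| [3] | any | $k$ | $O(k^2/\varepsilon^2)$ |
| Theorem 1.2 | any | unrestricted | $(\frac14+o(1))k^2/\varepsilon^2$, tight |
| Theorem 1.2 | $\le1$ | unrestricted | $\Theta(k^2/\varepsilon)$ |
| Theorem 1.3 | $\le1$ | $Lk$, $L$ fixed | $O(k^2/\varepsilon^{1+1/L})$, tight up to $\Lambda$ |

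*Table 1. Cores achieving (1).*

The closest work on sparsity concerns the exact equation $ASA=A$, that is, sparse generalized inverses [8, 22]. A matrix of rank $k$ has a generalized inverse of rank $k$ with at most $k^2$ nonzeros, and $k^2$ can be necessary. The exact problem therefore has no worst-case conflict between rank and sparsity. The trade-off on individual matrices has been studied computationally [9].

Several of our ingredients are borrowed. Averaging small decompositions into a block-diagonal core is the idea of the ensemble Nyström method [15]. Our telescoping sum is the combination formula of sparse grids [11, 16]. The distribution in Lemma 4.1 is a limiting form of volume sampling [5], known as a fixed-size extended L-ensemble [18]. Its variance calculation follows Guruswami and Sinop [12], and related expectation identities appear in [4, 10]. Lemma 4.3 uses a link between Gaussian width and sign patterns that is familiar from one-bit sensing; see, e.g., [1].

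## 3. Tools from existing literature

We write $\langle X,Y\rangle=\mathrm{tr}(X^TY)$. The orthogonal projector onto a subspace $\mathcal X$ is $P_{\mathcal X}$, and the projector onto the coordinates in a set $J$ is $P_J$. The rows of $W$ indexed by $J$ form $W_J$. The $j$th elementary symmetric polynomial is $e_j$. For a symmetric matrix $K$, we write $e_j(K)$ for its value on the eigenvalues, which equals $\sum_{|J|=j}\det K_{JJ}$.

**Lemma 3.1** (Warren [21]). *Let $f_1,\dots,f_t$ be real polynomials of degree at most $2$ in $v\le t$ variables. The vector $(\mathrm{sign} f_i(x))_{i\le t}$ takes at most $(8et/v)^v$ values in $\{-1,1\}^t$.*

**Lemma 3.2** (a case of [19, Theorem 4.6.1]). *There is an absolute constant $\kappa_0\ge2$ such that, if $n\ge\kappa_0k$, a uniformly random $B\in\{-1,1\}^{n\times k}$ satisfies $B^TB\succeq\frac n2I$ with probability at least $1/2$.*

## 4. New tools

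### 4.1. Sparse unbiased substitutes for singular vectors

**Lemma 4.1.** *For every integer $p\ge1$, there is a random $X\in\mathbb R^{n\times k}$ with at most $k+p-1$ nonzero rows such that*
$$V_k^TX=I\ \text{ always},\qquad \mathbb E[EX]=0,\qquad \mathbb E[X^TE^TEX]\preceq\frac{\tau^2}{p}I .$$
*We write $X=\mathit{SparseFactor}(A,k,p)$.*

*Proof.* Put $V=V_k$ and $c=k+p-1$. If $c\ge\mathrm{rank}(A)$, solve $AX=AV$ with $X$ supported on a column basis of $A$. Then $V^TX=I$ and $EX=0$.

Now assume $c<\mathrm{rank}(A)$. Let $K=VV^T+E^TE$, and let $\mu$ be the list of nonzero eigenvalues of $E^TE$. For a matrix $W$ with $j$ columns, all in the range of $K$, and a set $J$ of size $c$, define
$$w_J(W)=[t^j]\det(K+tWW^T)_{JJ},\qquad F(W)=\sum_Jw_J(W)=[t^j]\,e_c(K+tWW^T),$$
where $[t^j]$ extracts a coefficient.

If $K_{JJ}$ is singular, a null vector of it, padded with zeros, lies in $\ker K$. It is then orthogonal to $W$, so $w_J(W)=0$. Otherwise, the matrix determinant lemma gives
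$$w_J(W)=\det K_{JJ}\cdot\det\bigl(W_J^TK_{JJ}^{-1}W_J\bigr)\ge0 .$$
The nonzero eigenvalues of $K+tVV^T$ are $\mu$ and $k$ copies of $1+t$. Hence $F(V)=e_{p-1}(\mu)>0$.

Draw $J$ with probability $w_J(V)/F(V)$. Let $X$ vanish outside the rows in $J$, and set
$$X_J=K_{JJ}^{-1}V_JM_J^{-1},\qquad M_J=V_J^TK_{JJ}^{-1}V_J .$$
Then $V^TX=I$ and $I+X^TE^TEX=X^TKX=M_J^{-1}$.

*Second moment.* Complete a unit vector $a\in\mathbb R^k$ to an orthogonal matrix $[a\ \ Q]$. By Cramer's rule, $a^TM_J^{-1}a=w_J(VQ)/w_J(V)$, where an empty determinant equals $1$. The nonzero eigenvalues of $K+tVQQ^TV^T$ are $\mu$, one copy of $1$, and $k-1$ copies of $1+t$. Therefore
$$1+\mathbb E\|EXa\|^2\le\frac{F(VQ)}{F(V)}=\frac{e_{p-1}(\mu)+e_p(\mu)}{e_{p-1}(\mu)}\le1+\frac{\tau^2}{p}.$$
The last step uses $p\,e_p(\mu)\le e_1(\mu)e_{p-1}(\mu)$.

*Mean.* Let $Z=E^TB$ for an arbitrary $B\in\mathbb R^{m\times k}$. The orthogonal matrix $2VV^T-I$ commutes with $K$ and maps $V+zZ$ to $V-zZ$. So $F(V+zZ)$ is an even polynomial in $z$, and its derivative at $0$ vanishes.

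We differentiate term by term. If $w_J(V)=0$, the nonnegative polynomial $w_J(V+zZ)$ has derivative zero at $0$. For every other $J$, Jacobi's formula gives the derivative $2w_J(V)\langle X,Z\rangle$. Summing yields $\mathbb E\langle EX,B\rangle=0$ for all $B$. ∎

The set $J$ can be sampled in polynomial time. By the Cauchy–Binet formula, it suffices to choose $p-1$ tail right singular vectors with probability proportional to the product of their eigenvalues in $\mu$, append them to $V$, and sample the projection determinantal process on their span. Both steps are standard [13, 14, 18].

### 4.2. The error of a combination of blocks

**Lemma 4.2.** *Let $\alpha_i$ and $\beta_j$ be the row and column sums of $\Gamma$. The matrix $S$ in step 2 of Algorithm 1 satisfies*
$$\mathrm{rank}(S)\le k\,\mathrm{rank}(\Gamma),\qquad \mathrm{nnz}(S)\le\sum_{\gamma_{ij}\ne0}(k+p_i-1)(k+q_j-1),$$
*and*
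$$\begin{aligned}\mathbb E\|A-ASA\|_F^2-\tau^2\le{}&\sum_{a\le k}\sigma_a^2(1-\sigma_ad_a)^2+k\tau^2\Bigl(\sum_i\frac{\alpha_i^2}{p_i}+\sum_j\frac{\beta_j^2}{q_j}\Bigr)\\&+\tau^4\|D\|_F^2\sum_{i,j}\frac{\gamma_{ij}^2}{p_iq_j}.\end{aligned} \tag{2}$$

*Proof.* The sparsity bound is immediate. The rank bound follows from
$$S=[X_1\ X_2\ \cdots]\,(\Gamma\otimes D)\,[Y_1\ Y_2\ \cdots]^T.$$
Since $AX_i=U_k\Sigma_k+EX_i$ and $Y_j^TA=\Sigma_kV_k^T+Y_j^TE$,
$$\begin{aligned}A-ASA={}&U_k(\Sigma_k-\Sigma_kD\Sigma_k)V_k^T-\sum_i\alpha_iEX_iD\Sigma_kV_k^T\\&-\sum_j\beta_jU_k\Sigma_kDY_j^TE+\Bigl(E-\sum_{i,j}\gamma_{ij}EX_iDY_j^TE\Bigr).\end{aligned}$$
These four parts are mutually orthogonal because $U_k^TE=0$ and $EV_k=0$. Within each part, every cross term contains some independent, centered factor $EX_i$ or $Y_j^TE$ exactly once, and so has mean zero.

Finally, Lemma 4.1 and $\|D\Sigma_k\|_F^2\le k$ give
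$$\mathbb E\|EX_iD\Sigma_k\|_F^2\le k\tau^2/p_i,\qquad \mathbb E\|\Sigma_kDY_j^TE\|_F^2\le k\tau^2/q_j,$$
$$\mathbb E\|EX_iDY_j^TE\|_F^2=\mathrm{tr}\bigl(D\,\mathbb E[X_i^TE^TEX_i]\,D\,\mathbb E[Y_j^TEE^TY_j]\bigr)\le\frac{\tau^4\|D\|_F^2}{p_iq_j}.\qquad∎$$

We will twice use the *thresholded inverse*, defined by $d_a=1/\sigma_a$ if $\sigma_a^2\ge\varepsilon\tau^2/(4k)$ and $d_a=0$ otherwise. If $\theta(A)\le\theta$, it satisfies
$$\sum_{a\le k}\sigma_a^2(1-\sigma_ad_a)^2\le\frac{\varepsilon\tau^2}4,\qquad \tau^2\|D\|_F^2\le k^2\min\{\theta,4/\varepsilon\}\le4k^2\vartheta. \tag{3}$$

### 4.3. A subspace far from all sparsely generated subspaces

The lower bound for restricted rank needs singular vectors that no sparse basis captures well. Such a basis may be arbitrarily ill-conditioned, so a net over its vectors is not enough. We count sign patterns instead. Define the nondecreasing function
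$$\varphi(s)=\frac sn\min\Bigl\{k,\ \ln\frac{en}s\Bigr\},\qquad 0<s\le n.$$

**Lemma 4.3.** *There is an absolute constant $\kappa_1$ with the following property. For $n\ge\kappa_0k$, there is $V\in\mathbb R^{n\times k}$ with orthonormal columns and squared row norms at most $2k/n$ such that*
$$\|P_{\mathcal X}V\|_F^2\le\kappa_1\,d\,\varphi(s)$$
*whenever $k\le s\le n$ and $\mathcal X$ is spanned by $d$ vectors with at most $s$ nonzeros each.*

*Proof.* By monotonicity it suffices to treat integers $s$. Fix $d$ and $s$. Put $H=ds\ln(en/s)\ge ds$ and $t=\lceil\kappa'H\rceil$, where $\kappa'$ is a large absolute constant.

Let $\mathcal Z$ be the cone of products $F\Theta$, where $F\in\mathbb R^{n\times d}$ has at most $s$ nonzeros per column and $\Theta\in\mathbb R^{d\times k}$. Let
$$w(B)=\sup\{\langle Z,B\rangle:Z\in\mathcal Z,\ \|Z\|_F=1\}.$$
We claim that a uniformly random $B\in\{-1,1\}^{n\times k}$ satisfies
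$$\Pr[w(B)>4\sqrt t\,]\le2e^{-4ds}. \tag{4}$$

Take independent standard Gaussian matrices $G_1,\dots,G_t\in\mathbb R^{n\times k}$ and independent uniform signs $\xi_1,\dots,\xi_t$. Let $\Omega$ be the event that some $Z\in\mathcal Z$ has all $\langle Z,G_i\rangle\neq0$ and has $\mathrm{sign}\langle Z,G_i\rangle=\xi_i$ for at least $3t/4$ indices $i$.

*The event $\Omega$ is unlikely.* Condition on the $G_i$. There are at most $\binom ns^d\le e^H$ choices of supports for $F$. For each choice, the functions $\langle F\Theta,G_i\rangle$ are quadratics in $d(s+k)\le2H$ variables. By Lemma 3.1, they have at most $(4et/H)^{2H}$ sign vectors. By Hoeffding's inequality, a fixed sign vector agrees with $\xi$ in at least $3t/4$ places with probability at most $e^{-t/8}$. For large $\kappa'$ this gives
$$\Pr[\Omega]\le e^H(4et/H)^{2H}e^{-t/8}\le e^{-4H}.$$

*A large $w(B)$ makes $\Omega$ likely.* The matrices $G_i'=\xi_iG_i$ are independent and standard Gaussian. Realize $B$ as the entrywise sign of the standard Gaussian matrix $G=t^{-1/2}\sum_iG_i'$. Condition on a value of $B$ with $w(B)>4\sqrt t$, and fix a unit $Z\in\mathcal Z$ with $\langle Z,B\rangle>4\sqrt t$. Write
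$$\langle Z,G_i'\rangle=t^{-1/2}\langle Z,G\rangle+\langle Z,G_i'-t^{-1/2}G\rangle .$$
The first term has conditional mean $\sqrt{2/\pi}\,\langle Z,B\rangle/\sqrt t>3$ and conditional variance at most $1/t$. The second is independent of $G$ and has mean zero and variance $1-1/t$.

By Chebyshev's inequality, $\langle Z,G_i'\rangle\le0$ with conditional probability at most $1/9$. By Markov's inequality, with conditional probability at least $1/2$, this happens for at most $t/4$ indices. The inner products are almost surely nonzero, so $\Pr[\Omega\mid B]\ge1/2$. This proves (4).

The right side of (4) sums to less than $0.04$ over all $d,s\ge1$. By Lemma 3.2, some $B$ satisfies both $B^TB\succeq\frac n2I$ and $w(B)\le4\sqrt t$ for every pair $(d,s)$.

For $\mathcal X$ as in the statement, $P_{\mathcal X}B\in\mathcal Z$, so $\|P_{\mathcal X}B\|_F^2\le w(B)^2\le16t$. Also $\mathcal X$ is supported on at most $ds$ coordinates, so $\|P_{\mathcal X}B\|_F^2\le dsk$. The matrix $V=B(B^TB)^{-1/2}$ has all the stated properties. ∎

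## 5. Averaged CUR

We first minimize $\mathrm{nnz}(U)$ without regard to rank.

### 5.1. Algorithm description

Algorithm 2 is Algorithm 1 with $\Gamma=I_M/M$ and all $p_i=q_j=p$. It has two versions.

**(a)** For $\theta(A)\le\theta$, let $D$ be the thresholded inverse and take
$$M=\Bigl\lceil\frac{16}{\varepsilon(1+\vartheta)}\Bigr\rceil,\qquad p=\lceil k(1+\vartheta)\rceil.$$

**(b)** For arbitrary $A$, take
$$M=\Bigl\lceil\frac1\varepsilon\Bigr\rceil,\qquad p=\Bigl\lceil3k+\frac k{2\sqrt\varepsilon}\Bigr\rceil,\qquad d_a=\frac{\sigma_a^3}{\sigma_a^4+\lambda},\qquad\lambda=\frac{\tau^4}{Mp^2}.$$

### 5.2. Running time analysis

After one SVD, a trial makes $2M$ calls to *SparseFactor* and evaluates the error. This takes a number of arithmetic operations polynomial in $m$, $n$ and $1/\varepsilon$.

If the right side of (2) is at most $(\varepsilon-\zeta)\tau^2$, Markov's inequality shows that a trial succeeds with probability at least $\zeta/2$. The proof below gives $\zeta=3\varepsilon/8$ in (a) and $\zeta=\varepsilon^{3/2}/4$ in (b). The expected number of trials is therefore $O(\varepsilon^{-3/2})$.

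### 5.3. Error bounds

**Theorem 5.1.** *Algorithm 2 returns a decomposition satisfying (1). In version (a), $\mathrm{nnz}(U)\le72k^2(1+\vartheta)/\varepsilon$ and $c,r\le36k/\varepsilon$. In version (b), $\mathrm{nnz}(U)\le(1+\varepsilon)(1+8\sqrt\varepsilon)^2k^2/(4\varepsilon^2)$.*

*Proof.* In both versions, $\mathrm{nnz}(U)\le M(k+p-1)^2$ and $c,r\le M(k+p-1)$.

(a) By (3), the right side of (2), divided by $\tau^2$, is at most
$$\frac\varepsilon4+\frac{2k}{Mp}+\frac{4k^2\vartheta}{Mp^2}\le\frac\varepsilon4+\frac\varepsilon8+\frac\varepsilon4=\frac{5\varepsilon}8 .$$
Since $\varepsilon(1+\vartheta)\le2$, we have $M\le18/(\varepsilon(1+\vartheta))$. Together with $k+p-1\le2k(1+\vartheta)$, this gives the size bounds.

(b) For each $a$,
$$\sigma_a^2(1-\sigma_ad_a)^2+\lambda d_a^2=\frac{\sigma_a^2\lambda}{\sigma_a^4+\lambda}\le\frac{\sqrt\lambda}2 .$$
Put $y=1/(2\sqrt\varepsilon)$. The right side of (2), divided by $\tau^2$, is at most
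$$\frac kp\Bigl(\frac2M+\frac1{2\sqrt M}\Bigr)\le\varepsilon\,\frac{2+y}{3+y}\le\varepsilon-\frac{\varepsilon^{3/2}}4 .$$
Finally, $M\le(1+\varepsilon)/\varepsilon$ and $k+p-1\le k(4+y)$ give the bound on $\mathrm{nnz}(U)$. ∎

## 6. Staircase CUR

For bounded $\theta$, Algorithm 2 may use rank of order $k/\varepsilon$. We now restrict the rank to $Lk$.

### 6.1. Algorithm description

Algorithm 3 is Algorithm 1 with the thresholded inverse $D$ and the $L\times L$ matrix
$$\Gamma=\begin{pmatrix}1&-1&&\\&1&\ddots&\\&&\ddots&-1\\&&&1\end{pmatrix}.$$
The block sizes are
$$p_i=\lceil p_*g^{\,i-L}\rceil,\qquad q_j=\lceil p_*g^{\,1-j}\rceil,\qquad\text{where}\quad p_*=\frac{8\sqrt L\,k}\varepsilon,\quad g=(\varepsilon\vartheta)^{-1/L}\ge1 .$$
The $p_i$ increase while the $q_j$ decrease. For $L=2$ the core is $X_1DY_1^T-X_1DY_2^T+X_2DY_2^T$: two long, thin blocks minus a small one.

### 6.2. Running time analysis

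A trial makes $2L$ calls to *SparseFactor*. The argument of Section 5.2 applies with $\zeta=3\varepsilon/8$, so the expected number of trials is $O(1/\varepsilon)$.

### 6.3. Error bounds

**Theorem 6.1.** *If $\theta(A)\le\theta$, Algorithm 3 returns a decomposition satisfying (1) with $\mathrm{rank}(U)\le Lk$, $\mathrm{nnz}(U)\le128L^2\Phi_L$ and $c,r\le9L^{3/2}k/\varepsilon$.*

*Proof.* The only nonzero row and column sums of $\Gamma$ are $\alpha_L=\beta_1=1$, and $p_L,q_1\ge p_*$. Each of the $2L-1$ nonzero entries of $\Gamma$ has $j\in\{i,i+1\}$, and hence
$$p_iq_j\ge p_*^2g^{-L}=64Lk^2\vartheta/\varepsilon .$$
By (3), the right side of (2), divided by $\tau^2$, is at most
$$\frac\varepsilon4+\frac{2k}{p_*}+2L\cdot\frac{4k^2\vartheta\,\varepsilon}{64Lk^2\vartheta}\le\frac{5\varepsilon}8 .$$
The number of nonzeros in each block is at most
$$(k+p_*g^{\,i-L})(k+p_*g^{\,1-j})\le k^2+2kp_*+p_*^2g^{1-L}\le64L\,\Phi_L .$$
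There are fewer than $2L$ blocks, and $c,r\le L(k+p_*)$. The rank bound follows from Lemma 4.2. ∎

## 7. Lower bounds

### 7.1. Cores of arbitrary rank

**Theorem 7.1.** *For $0<\theta<1/\varepsilon$,*
$$N_\infty(k,\varepsilon,\theta)\ge k^2(1+\theta)\Bigl(\frac1\varepsilon-\theta\Bigr).$$
*Consequently, both lower bounds in Theorem 1.2 hold.*

*Proof.* Let $N=N_\infty(k,\varepsilon,\theta)$, which is finite by Theorem 5.1. Let $n$ be a large multiple of $k2^k$, and put $\omega=n^{-1/2}$.

Let the rows of $U_k\in\mathbb R^{n\times k}$ be the standard basis vectors of $\mathbb R^k$, scaled by $\sqrt k\,\omega$ and repeated equally often. Let the rows of $V_k\in\mathbb R^{n\times k}$ be the vectors in $\{-\omega,\omega\}^k$, repeated equally often. Both matrices have orthonormal columns. Choose an orthogonal matrix $O$ with $OV_k=U_k$, and define
$$A=\omega O+(\sigma-\omega)U_kV_k^T,\qquad\sigma^2=\frac1{k\theta}.$$
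For large $n$ we have $\sigma>\omega$, so $\tau^2=1-k/n$ and $\theta(A)\le\theta$.

Take $S$ with $\mathrm{nnz}(S)\le N$ and $\|A-ASA\|_F^2\le1+\varepsilon$, and put $x=\mathrm{tr}(V_k^TSU_k)$. Every entry of $V_kU_k^T$ has magnitude $\sqrt k\,\omega^2$. Every row of $U_k$ has one nonzero, so $\mathrm{nnz}(SU_k)\le N$. The Cauchy–Schwarz inequality gives
$$x^2\le Nk\omega^4\|S\|_F^2,\qquad x^2\le N\omega^2\|SU_k\|_F^2,\qquad x^2\le k\|V_k^TSU_k\|_F^2 .$$
With $\nu=\sigma^2-\omega^2$, we have $A^TA=\omega^2I+\nu V_kV_k^T$ and $AA^T=\omega^2I+\nu U_kU_k^T$. Thus
$$\|ASA\|_F^2\ge\omega^4\|S\|_F^2+\omega^2\nu\|SU_k\|_F^2+\nu^2\|V_k^TSU_k\|_F^2 .$$
Combining the last two displays,
$$(1+k\nu+N\nu^2)\,x^2\le Nk\,\|ASA\|_F^2 .$$

Next,
$$\langle A,ASA\rangle=\mathrm{tr}(SAA^TA)=(\sigma^3-\omega^3)x+\omega^3\,\mathrm{tr}(SO).$$
The entries of $O$ have magnitude at most $1$, so $|\mathrm{tr}(SO)|\le\sqrt N\|S\|_F\le\sqrt N\omega^{-2}\|ASA\|_F$. Hence
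$$\langle A,ASA\rangle\le z_n\|ASA\|_F,\qquad z_n=\sigma^3\sqrt{\frac{Nk}{1+k\nu+N\nu^2}}+\omega\sqrt N .$$
It follows that $1+\varepsilon\ge\|A-ASA\|_F^2\ge\|A\|_F^2-z_n^2$. Letting $n\to\infty$ gives
$$\varepsilon\ge k\sigma^2-\frac{Nk\sigma^6}{1+k\sigma^2+N\sigma^4}=\frac{1+\theta}{\theta(1+\theta)+N/k^2},$$
which rearranges to the claim.

Finally, $N_\infty$ is nondecreasing in $\theta$. Applying the claim at $(1/\varepsilon-1)/2$ and at $\min\{\theta,1/(2\varepsilon)\}$ gives the two lower bounds of Theorem 1.2. ∎

### 7.2. Cores of bounded rank

**Theorem 7.2.** *Let $L\ge1$ be an integer, $0<\eta\le1$, and $k\le\rho\le(L+1-\eta)k$. Then $N_\rho(k,\varepsilon,\theta)\ge\kappa\,\Phi_L/\Lambda$, where $\kappa>0$ depends only on $L$ and $\eta$.*

We first describe the hard instance. Below, $\kappa_2,\kappa_3,\dots$ are positive constants depending only on $L$ and $\eta$. Put
$$h=\Bigl\lceil\frac{\eta k}{2L+2}\Bigr\rceil,\qquad b=k-2h+2,\qquad n=\Bigl\lceil\frac{\kappa_0k}\varepsilon\Bigr\rceil,\qquad\Delta=\varepsilon n+2\rho .$$
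Then $1\le h,b\le k$ and $2k\le\Delta\le\kappa_2k$. Since $2h-2<\eta k/(L+1)$,
$$(L+1)b>\rho. \tag{5}$$
With $V$ from Lemma 4.3, define
$$A=I_n+(\sigma-1)VV^T,\qquad\sigma^2=\frac n{k\theta'},\qquad\theta'=\min\Bigl\{\theta,\frac{hn}{4k\Delta}\Bigr\}.$$
We have $\sigma^2\ge4\Delta/h>1$, so $\tau^2=n-k$ and $\theta(A)\le\theta'\le\theta$. Also $\theta'\ge\vartheta/\kappa_3$.

Let $N=N_\rho(k,\varepsilon,\theta)$, which is finite by Theorem 6.1. Fix $S$ of rank at most $\rho$, with at most $N$ nonzeros, such that $ASA$ satisfies (1). Put $T=\sigma S$.

#### 7.2.1. Intermediate results

The first lemma records what accuracy implies about the size of $T$.

**Lemma 7.3.** *The matrix $T$ satisfies*
$$\|V^TTV-I\|_F^2\le\frac h4,\qquad\max\{\|TV\|_F^2,\|V^TT\|_F^2\}\le\kappa_4k,\qquad\|T\|_F^2\le\kappa_4\sigma^2k .$$

*Proof.* Write $S$ and $T$ in $2\times2$ block form with respect to an orthogonal basis $[V\ \ V_\perp]$. Then
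$$\|A-ASA\|_F^2=\sigma^2\|I-T_{11}\|_F^2+\|T_{12}\|_F^2+\|T_{21}\|_F^2+\|I-S_{22}\|_F^2 .$$
Since $\mathrm{rank}(S_{22})\le\rho$, we have $\mathrm{tr}\,S_{22}\le\sqrt\rho\,\|S_{22}\|_F$. Hence
$$\|I-S_{22}\|_F^2\ge n-k-2\rho+\tfrac12\|S_{22}\|_F^2 .$$
Now (1) gives
$$\sigma^2\|I-T_{11}\|_F^2+\|T_{12}\|_F^2+\|T_{21}\|_F^2+\frac{\|T_{22}\|_F^2}{2\sigma^2}\le\Delta .$$
The first claim follows from $\Delta/\sigma^2\le h/4$. It implies $\|T_{11}\|_F^2\le3k$, and the remaining claims follow with $\kappa_4=2\kappa_2+3$. ∎

Choose a basis $x_1,x_2,\dots$ of the column space of $T$ greedily: $x_i$ is a sparsest column of $T$ outside the span of $x_1,\dots,x_{i-1}$. Let $s_i=\mathrm{nnz}(x_i)$, and set $s_i=\infty$ for $i>\mathrm{rank}(T)$. The sequence $s_i$ is nondecreasing. The next lemma limits its growth over $b$ steps.

**Lemma 7.4.** *Let $0\le\ell\le L$. If $\ell=0$, put $f=0$. If $\ell\ge1$, suppose that $s_{\ell b}\le u$ for some $u\in[k,n]$, and put $f=\varphi(u)$. Let $\psi=N/(n\,s_{(\ell+1)b})$, with $N/\infty=0$. Then*
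$$1\le\kappa_5\,(f+\psi+\sigma^2f\psi).$$

*Proof.* Let $\mathcal X$ be spanned by the $x_i$ with $i\le\ell b$, and let $\mathcal X'$ be spanned by those with $i<(\ell+1)b$. Let $J$ index the columns of $T$ outside $\mathcal X'$. Each such column has at least $s_{(\ell+1)b}$ nonzeros, so $|J|\le n\psi$. By definition,
$$(I-P_{\mathcal X'})\,T\,(I-P_J)=0. \tag{6}$$

The positive semidefinite matrix $V^TP_JV$ has trace at most $2k\psi$. Its $h$th largest eigenvalue is therefore at most $2k\psi/h$. Consider the vectors $a\in\mathbb R^k$ that are orthogonal to its top $h-1$ eigenvectors and satisfy $Va\perp\mathcal X'\cap\mathcal X^\perp$. They form a subspace of dimension at least
$$k-(h-1)-(b-1)=h.$$
Let $Q\in\mathbb R^{k\times h}$ have orthonormal columns in this subspace, and set
$$W=VQ,\qquad W_1=P_{\mathcal X'}W=P_{\mathcal X}W,\qquad W_2=P_JW .$$
By Lemma 4.3 and the choice of $Q$,
$$\|W_1\|_F^2\le\kappa_1Lkf,\qquad\|W_2\|_F^2\le2k\psi,\qquad\|W_2\|_2^2\le2k\psi/h .$$

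Equation (6) gives $(W-W_1)^TT(W-W_2)=0$, that is,
$$W^TTW=W_1^TTW+W^TTW_2-W_1^TTW_2 .$$
By Lemma 7.3, the trace of the left side is at least $h-\sqrt h\,\|V^TTV-I\|_F\ge h/2$. Bounding the traces on the right yields
$$\begin{aligned}\frac h2&\le\|W_1\|_F\|TV\|_F+\|V^TT\|_F\|W_2\|_F+\|W_1\|_F\|T\|_F\|W_2\|_2\\&\le k\sqrt{\kappa_4}\Bigl(\sqrt{\kappa_1Lf}+\sqrt{2\psi}+\sqrt{2\kappa_1L\,(k/h)\,\sigma^2f\psi}\Bigr).\end{aligned}$$
Squaring and using $k/h\le(2L+2)/\eta$ completes the proof. ∎

#### 7.2.2. Proof of Theorem 7.2

Theorem 7.1 gives $N\ge k^2/(4\varepsilon)$. Let $\delta\in(0,1)$ be small in terms of $L$ and $\eta$, and put
$$g=\sigma^{2/L},\qquad u_\ell=\frac{\delta n\,g^{\ell-L}}\Lambda\quad(1\le\ell\le L),\qquad N_0=\frac{\delta^2n^2g^{1-L}}\Lambda .$$
Since $n\ge k/\varepsilon$,
$$N_0=\frac{\delta^2}\Lambda\,n^{1+1/L}(k\theta')^{1-1/L}\ge\frac{\delta^2}\Lambda\cdot\frac{k^2}{\varepsilon^{1+1/L}}\Bigl(\frac{\vartheta}{\kappa_3}\Bigr)^{1-1/L}.$$
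It therefore suffices to prove $N\ge N_0$.

If $u_1<k$, then $N_0=\delta nu_1<2\kappa_0\delta k^2/\varepsilon\le N$ for small $\delta$. So assume $u_1\ge k$. Then every $u_\ell$ lies in $[k,n]$, and
$$\varphi(u_\ell)\le\delta'g^{\ell-L},\qquad\text{where }\ \delta'=\kappa_6\,\delta\ln(e/\delta). \tag{7}$$
For $L=1$, this holds because $u_1=\delta n$. For $L\ge2$, it holds because
$$\min\{k,\ln(en/u_\ell)\}\le\min\{k,\ln(en/k)\}\le\kappa_6\Lambda.$$
Choose $\delta$ so that also $\kappa_5(\delta'+\delta+\delta\delta')<1$.

Suppose that $N<N_0$. We show by induction that $s_{\ell b}\le u_\ell$ for $\ell=1,\dots,L$. Let $0\le\ell<L$, and assume the statement for $\ell$; for $\ell=0$ there is nothing to assume. If $s_{(\ell+1)b}>u_{\ell+1}$, then
$$\psi\le\frac{N_0}{n\,u_{\ell+1}}=\delta g^{-\ell}.$$
Lemma 7.4, together with (7) and $\sigma^2=g^L$, now gives $1\le\kappa_5(\delta'+\delta+\delta\delta')$. This is false, so $s_{(\ell+1)b}\le u_{\ell+1}$.

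Finally, apply Lemma 7.4 with $\ell=L$. By (5), $s_{(L+1)b}=\infty$, so $\psi=0$. The lemma gives $1\le\kappa_5\delta'$, a contradiction. Hence $N\ge N_0$. ∎

**Remark.** The instance in this subsection is symmetric positive definite. Theorem 7.2 therefore also applies to Nyström approximations $CUC^T$ with an arbitrary core.
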